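\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title[Process limits for Hankel matrices]{Gaussian and non-Gaussian process limits for linear eigenvalue statistics of band Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

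\begin{document}

\begin{abstract}
We consider $n\times n$ band Hankel matrices with independent Brownian entries and any bandwidth $b_n\to\infty$ for which $b_n/n$ converges. We prove joint process convergence of the linear eigenvalue statistics of an even and an odd test function. For even functions whose derivative is H\"older continuous with polynomial growth, the fluctuations on the scale $n/\sqrt{b_n}$ are Gaussian. Odd functions need no normalization, and give an independent limit which is in general not Gaussian. This holds for odd polynomials and for all odd functions in $W^{s,1}(\R)$, $s>1$. When $b_n=o(n)$ both limits are explicit, and the formula for the odd limit fails for $s<1$. At a fixed time, the odd limit is the same for all independent standardized entries with uniformly bounded moments of every order.
\end{abstract}

\maketitle

\section{Introduction}

The linear eigenvalue statistic of a Hermitian matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and a test function $\phi$ is
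\[
\Tr\phi(A)=\phi(\lambda_1)+\dots+\phi(\lambda_n).
\]
For random Hankel matrices, its first order behaviour was found by Bryc, Dembo and Jiang \cite{BDJ}; for the band case see Liu and Wang \cite{LW}. Liu, Sun and Wang \cite{LSW} proved a central limit theorem for even monomials.

Time dependent fluctuations were studied by Li and Sun \cite{LS} for band Toeplitz matrices, and by Kiran Kumar and Maurya \cite{KM} for band Hankel matrices. The main theorem of \cite{KM} gives a Gaussian process limit for even monomials when the bandwidth is $o(n)$. It is also shown there that odd monomials have limit zero in the same normalization. Kiran Kumar, Maurya and Saha \cite[Corollary 2.12]{KMS3}, building on \cite{KMS2}, recently obtained process convergence for even monomials and bandwidth proportional to $n$. Their general theorem requires the limit to be determined by its moments. In this article we find the process limit of the odd statistics on their own scale, jointly with that of the even statistics, in both regimes of bandwidth and for non-polynomial test functions.

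Let $a_j(t)$, $j\in\Z\setminus\{0\}$, be independent standard Brownian motions. Let $a_0$ be either identically zero, as in \cite{KM}, or one more independent Brownian motion. For integers $1\le b=b_n<n$, put
\begin{equation}\label{eq:model}
A_n(t)=\frac1{\sqrt b}\Big(a_{n+1-i-j}(t)\,\one_{\{|n+1-i-j|\le b\}}\Big)_{i,j=1}^n .
\end{equation}
The choice $b=n-1$ gives the full Hankel matrix. For even $f$ and odd $g$ we study
\[
w_f(t)=\frac{\sqrt b}{n}\big(\Tr f(A_n(t))-\E\Tr f(A_n(t))\big),\qquad z_g(t)=\Tr g(A_n(t)).
\]
Note that $\E z_g(t)=0$ by symmetry.

Let $\mathcal E$ be the class of even $f\in C^1(\R)$ such that, for some $\alpha\in(0,1]$ and $C,m\ge0$,
\[
|f'(x)-f'(y)|\le C|x-y|^\alpha(1+|x|+|y|)^m .
\]
For $0<\sigma\le1$, let $\mathcal B_\sigma$ be the class of odd absolutely continuous $g$ with
\[
\|g\|_{(\sigma)}:=\|g'\|_{L^1}+\sup_{y\ne0}|y|^{-\sigma}\|g'(\cdot+y)-g'\|_{L^1}<\infty .
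\]
Let $\mathcal O$ consist of the sums $g^\circ+h$, where $g^\circ\in\mathcal B_\sigma$ for some $\sigma$, and $h$ is odd and smooth with $|h^{(r)}(x)|\le C_r(1+|x|)^m$ for some $m\ge0$ and all $r\ge0$. All test functions are real. The class $\mathcal O$ contains the odd polynomials, the odd functions in the Sobolev spaces $W^{s,1}(\R)$ with $s>1$, and $\sgn(x)|x|^\alpha$ for every $\alpha>0$.

\begin{theorem}\label{thm:main}
Suppose $b_n\to\infty$ and $b_n/n\to\beta\in[0,1]$. Let $f\in\mathcal E$ and $g\in\mathcal O$. Then
\[
\{(w_f(t),z_g(t));\,t\ge0\}\stackrel{\mathcal D}{\longrightarrow}\{(W_f(t),Z_g(t));\,t\ge0\}
\]
in $C([0,\infty),\R^2)$. The processes $W_f$ and $Z_g$ are independent, their laws depend only on $f$, $g$ and $\beta$, and they have the following properties.
\begin{enumerate}[(i)]
\item $W_f$ is centred and Gaussian. For polynomials, its covariance is given by \eqref{eq:cov}.
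\item For polynomials, $Z_g$ is a linear combination of the multiple Stratonovich integrals of Definition \ref{def:Z}, and $Z_g(t)$ is not Gaussian if $\deg g\ge3$ and $t>0$. For every $g\in\mathcal O$, all moments of $z_g(t)$ converge to those of $Z_g(t)$.
\item If $\beta=0$, then for all $f\in\mathcal E$, $g\in\mathcal O$ and $0<s\le t$,
\begin{align}
Z_g(t)&=\tfrac12\big(g(B^+(t))+g(B^-(t))\big),\label{eq:Z0}\\
\Cov(W_f(s),W_f(t))&=\sum_{k\ge1}\theta_k\,(s/t)^k\,\hat f_k(s)\hat f_k(t).\label{eq:W0}
\end{align}
Here $B^\pm$ are independent Brownian motions with variance $2t$ at time $t$, and, with $\mathcal L_k$ the Laguerre polynomials,
\[
\theta_k=\frac1\pi\int_\R\Big(\frac{\sin u}{u}\Big)^{2k}du,\qquad
\hat f_k(t)=\int_0^\infty f(\sqrt{2tx})\,\mathcal L_k(x)e^{-x}\,dx .
\]
\end{enumerate}
\end{theorem}

For general test functions the limits are constructed by approximation in Subsection \ref{sub:fdd}. Remark \ref{rem:sharp} shows that convergence to \eqref{eq:Z0} fails for a function which belongs to $W^{s,1}(\R)$ for every $s<1$.

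We turn to general entries. Let $A_n$ be the matrix \eqref{eq:model} with $a_j(t)$ replaced by independent real random variables $x_j$ of mean zero and variance one; again $x_0\equiv0$ is allowed. The closest earlier result on odd test functions is the following.

\begin{result}[{\cite[Theorem 2]{KMS1}}]\label{res:KMS}
Consider the full Hankel matrix, and suppose $\sup_j\E|x_j|^k<\infty$ for every $k$. For odd $p\ge3$, all moments of $\Tr A_n^p$ converge, and their limits are not the moments of a Gaussian law.
\end{result}

These limits violate Carleman's condition, and convergence in distribution is left open in \cite[Remark 3]{KMS1}. Our second theorem settles this question as a special case.

\begin{theorem}\label{thm:univ}
Suppose $b_n\to\infty$ and $b_n/n\to\beta\in[0,1]$. Then $\Tr g(A_n)\stackrel{d}{\to}Z_g(1)$ in each of the following cases:
\begin{enumerate}[(i)]
\item $g\in\mathcal B_\sigma$ for some $\sigma$, and $\sup_j\E|x_j|^{2+\nu}<\infty$ for some $\nu>0$;
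\item $g\in\mathcal O$, and $\sup_j\E|x_j|^k<\infty$ for every $k$.
\end{enumerate}
\end{theorem}

For even functions we use known methods: the pairing count of \cite{LSW,LS,KM}, and the Poincar\'e inequality as in \cite{AZ,Ch}. For odd polynomials we approximate multilinear forms by multiple integrals, in the spirit of \cite{DM}. The main new point is the bound
\begin{equation}\label{eq:uniform}
\big(\E|z_g(t)|^q\big)^{1/q}\le C_{q,\sigma,t_0}\|g\|_{(\sigma)}\qquad(t\le t_0,\ 1\le b<n),
\end{equation}
which expresses an almost complete cancellation between the positive and the negative eigenvalues.

To prove \eqref{eq:uniform} we embed the matrix in a circulant, as Sen and Vir\'ag \cite{SV} did for Toeplitz matrices, and reverse the sign of its symbol in two steps. Reversing it near the points $\pm1$ of the unit circle changes the trace little, by a rank estimate. Reversing it elsewhere changes the trace little by Gaussian concentration. The second step rests on a multiscale bound for the spreading of wave packets (Lemma \ref{lem:spread}). The two steps together reverse the sign of the trace, so the trace itself is small. The special role of $\pm1$ is known from the symmetry principle for compact Hankel operators of Pushnitski and Yafaev \cite{PY}.

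Section \ref{sec:prelim} contains the trace formula and reduces Theorem \ref{thm:main} to two propositions. Section \ref{sec:int} defines the partitions and integrals that describe the limits. Theorems \ref{thm:main} and \ref{thm:univ} are proved in Sections \ref{sec:main} and \ref{sec:univ}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $|\cdot|_p$ for the $\ell^p$ norm of a vector. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_\tr$. The Brownian motions are observed on an arbitrary fixed interval $[0,t_0]$, and $q\ge2$ is an arbitrary even integer. Constants $C,c>0$ may depend on $q$, $t_0$ and $\sigma$, and on the test function when it is fixed and its norm is not displayed. They never depend on $n$ or $b$. Let $J$ be the set of $|j|\le b$ with $a_j\not\equiv0$, so that $2b\le|J|\le3b$, and let $\beta_n=b/n$.

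For $u\in\R^p$, with indices read modulo $p$, set
\begin{gather*}
S_l(u)=\sum_{r=1}^l(-1)^ru_r,\qquad \osc(u)=\max_{0\le l\le p}S_l(u)-\min_{0\le l\le p}S_l(u),\\
\Lambda_l(u)=\sum_{r=0}^{p-1}(-1)^ru_{l+r},\qquad
\Omega_{p,\beta}=\{u\in[-1,1]^p:\beta|\Lambda_l(u)|<1\text{ for all }l\}.
\end{gather*}
Put $a_j^+=a_j$ and $a_j^-=(-1)^{j+n+1}a_j$. The next lemma is the trace formula of \cite[Lemma 6.3]{LSW} with the row index summed out. It holds for arbitrary real entries.

\begin{lemma}
We have
\begin{align}
\Tr A_n^p&=b^{-p/2}\sum_{j\in J^p:\,S_p(j)=0}(n-\osc(j))_+\,a_{j_1}\cdots a_{j_p}&&(p\text{ even}),\label{eq:even}\\
\Tr A_n^p&=\frac12\sum_\pm b^{-p/2}\sum_{j\in J^p}\one_{\Omega_{p,\beta_n}}(j/b)\,a^\pm_{j_1}\cdots a^\pm_{j_p}&&(p\text{ odd}).\label{eq:odd}
\end{align}
\end{lemma}

\begin{proof}
Label row $i$ by $y=n+1-2i$. The labels are the integers $|y|<n$ with $y\equiv n+1\pmod 2$. A cycle $(y_1,\dots,y_p)$ uses the entries with indices $j_l=(y_l+y_{l+1})/2$. Thus $(-1)^ly_{l+1}=y_1+2S_l(j)$, which gives \eqref{eq:even}. For odd $p$ the unique solution is $y_l=\Lambda_l(j)$. It has the required parity exactly when $\prod_l(-1)^{j_l+n+1}=1$. This gives \eqref{eq:odd}.
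\end{proof}

We note two consequences for odd $p$.
\begin{enumerate}
\item[(O1)] $\Tr A_n^p$ is obtained by deleting terms from the expansion of $(b^{-1/2}\sum_{j\in J}a_j)^p$.
\item[(O2)] For $n>pb$, the polynomial $\Tr A_n^p$ depends on $n$ only through its parity.
\end{enumerate}

\begin{result}[Maurey--Pisier inequality, {\cite[Theorem 2.2]{Pi}}]\label{res:MP}
Let $\xi$ be a standard Gaussian vector, and let $\Phi$ be locally Lipschitz with a gradient of polynomial growth. For real $r\ge2$,
$\|\Phi(\xi)-\E\Phi(\xi)\|_r\le C\sqrt r\,\big\||\nabla\Phi(\xi)|_2\big\|_r$, with $C$ absolute.
\end{result}

\begin{result}\label{res:pert}
If $A,A'$ are Hermitian and $A-A'=X+Y$, then for $g\in C^1(\R)$,
\[
|\Tr g(A)-\Tr g(A')|\le2\rank(X)\,\|g'\|_{L^1}+\|Y\|_\tr\,\|g'\|_{L^\infty}.
\]
\end{result}

This is eigenvalue interlacing applied to $(X+X^*)/2$, combined with Lidskii's inequality applied to $(Y+Y^*)/2$.

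Our processes are continuous and vanish at $t=0$. By Kolmogorov's tightness criterion \cite[Theorem I.4.3]{IW}, Theorem \ref{thm:main} is a consequence of the next two propositions.

\begin{proposition}\label{pro:fdd}
Under the assumptions of Theorem \ref{thm:main}, the finite dimensional distributions of $(w_f,z_g)$ converge to those of a pair $(W_f,Z_g)$ with the properties stated there.
\end{proposition}

\begin{proposition}\label{pro:tight}
For $f\in\mathcal E$ and $g\in\mathcal O$ there is $\gamma>0$, independent of $q$, such that
\[
\|w_f(t)-w_f(s)\|_q+\|z_g(t)-z_g(s)\|_q\le C|t-s|^\gamma\qquad(s,t\le t_0).
\]
\end{proposition}

\section{Partitions and stochastic integrals}\label{sec:int}

\begin{definition}
Let $p,p'$ be even, and split $\{1,\dots,p+p'\}$ into two groups, the first $p$ and the last $p'$ elements. A pair is \emph{cross} if it meets both groups, and \emph{internal} otherwise. A pair partition $\pi$ is \emph{admissible} if
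\begin{enumerate}[(i)]
\item it has a cross pair;
\item every internal pair joins an odd and an even number;
\item either all cross pairs join numbers of equal parity, or none does.
\end{enumerate}
Attach a variable in $[-1,1]$ to each pair. Let $u\in\R^p$ and $u'\in\R^{p'}$ list these variables along the two groups, and put
\[
I_\beta(\pi)=\int\delta(S_p(u))\,(1-\beta\osc(u))_+\,(1-\beta\osc(u'))_+ .
\]
The factor $\delta$ means that one cross variable is determined by $S_p(u)=0$ and must lie in $[-1,1]$, while the other variables are integrated.
\end{definition}

Let $\iota(\pi)$ be the number of internal pairs in the second group. The covariance in Theorem \ref{thm:main}(i) is the bilinear extension of
\begin{equation}\label{eq:cov}
\Cov(W_{x^p}(s),W_{x^{p'}}(t))=\sum_{\pi\text{ admissible}}s^{(p+p')/2-\iota(\pi)}\,t^{\iota(\pi)}I_\beta(\pi),\qquad s\le t .
\end{equation}
Suppose $\beta=0$, $p=2r$ and $p'=2r'$. The number of admissible partitions with $2k$ cross pairs is
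\[
2\binom rk^2(r-k)!\binom{r'}k^2(r'-k)!\,(k!)^2=2\binom rk r!\binom{r'}kr'!\,.
\]
Each has $I_0(\pi)=2^{r+r'}\theta_k/2$, because $\theta_k/2$ is the density at $0$ of a sum of $2k$ independent uniform variables on $[-1,1]$. Since $\int_0^\infty x^r\mathcal L_k(x)e^{-x}dx=(-1)^k\binom rkr!$, formula \eqref{eq:cov} reduces to \eqref{eq:W0} for polynomials.

Next let $B^+,B^-$ be independent white noises on $\R\times[0,\infty)$. Write $B^\pm(I,t)$ for the mass of $I\times[0,t]$, and $B^\pm(t)=B^\pm([-1,1],t)$.

\begin{definition}\label{def:Z}
Partition $[-1,1]$ into $2K$ intervals $I_k$ of length $1/K$, with midpoints $u_k$. For odd $p$, put
\[
Z^\beta_{p,K}(t)=\frac12\sum_\pm\sum_{k_1,\dots,k_p}\one_{\Omega_{p,\beta}}(u_{k_1},\dots,u_{k_p})\prod_{l=1}^pB^\pm(I_{k_l},t).
\]
We define $Z_{x^p}(t)$ as the $L^2$ limit of $Z^\beta_{p,K}(t)$ as $K\to\infty$, which exists by Lemma \ref{lem:poly}. It is the average of two multiple Stratonovich integrals of $\one_{\Omega_{p,\beta}}$.
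\end{definition}

For $\beta=0$ this is \eqref{eq:Z0}. From now on we realize the matrices for all $(n,b)$ on one probability space, by setting
\[
a_j(t)=\frac{\sqrt b}2\Big(B^+(\Delta_j,t)+(-1)^{j+n+1}B^-(\Delta_j,t)\Big),\qquad \Delta_j=\Big[\frac{j-1}b,\frac{j+1}b\Big],\quad j\in J .
\]
These are independent standard Brownian motions. Let $I\subset[-1,1]$ be an interval. Outside a set of measure $C/b$, the sums of $\frac12\one_{\Delta_j}$ and of $\frac12(-1)^j\one_{\Delta_j}$ over $j\in J\cap bI$ equal $\one_I$ and $0$ respectively. Hence
\begin{equation}\label{eq:block}
\E\Big|b^{-1/2}\sum_{j\in J\cap bI}a_j^\pm(t)-B^\pm(I,t)\Big|^2\le C/b .
\end{equation}
We call the normalized sums in \eqref{eq:block} \emph{block sums}.

\begin{lemma}\label{lem:poly}
For odd $p$, $\beta\in[0,1]$ and $K\le b$, we have $\|\Tr A_n(t)^p\|_q\le(Cp)^{p/2}$ and
\begin{equation}\label{eq:rate}
\|\Tr A_n(t)^p-Z^\beta_{p,K}(t)\|_q\le(Cp)^{p/2}\Big[\big(K^{-1}+|\beta_n-\beta|\big)^{1/q}+K^pb^{-1/2}\Big],
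\end{equation}
where $C=C(q,t_0)$. Consequently $Z_{x^p}(t)$ exists, and $\Tr A_n(t)^p\to Z_{x^p}(t)$ in $L^q$ if $b\to\infty$ and $\beta_n\to\beta$.
\end{lemma}

\begin{proof}
All mixed moments of the $a_j(t)$ are nonnegative. So (O1) gives
$\E(\Tr A_n(t)^p)^q\le(3t)^{pq/2}(pq-1)!!$, which is the first bound.

Put $\delta=K^{-1}+|\beta_n-\beta|$. In \eqref{eq:odd}, replace $\one_{\Omega_{p,\beta_n}}(j/b)$ by the value of $\one_{\Omega_{p,\beta}}$ at the midpoint of the box that contains $j/b$. We claim that the error has $q$th moment at most $Cp^3\delta\,(3t)^{pq/2}(pq-1)!!$. For $p\delta>1/2$ this follows as before, so let $p\delta\le1/2$.

The two indicators can differ only if $\big||\Lambda_l(j)|-n\big|\le p\delta n$ for some $l$. This forces $n\le2pb$, and confines $|\Lambda_l(j)|$ to an interval of length at most $4p^2\delta b$. Expand the $q$th moment by Wick's formula. For each pairing of the $pq$ indices, the form $\Lambda_l$ of the first $p$ indices becomes an integer linear form in $pq/2$ free indices. This form is nonzero, since its coefficients add up to $1$. As $\delta b\ge1$, at most a fraction $Cp^3\delta$ of the $|J|^{pq/2}$ choices contribute. This proves the claim.

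The new expression is $Z^\beta_{p,K}(t)$ with block sums in place of the $B^\pm(I_k,t)$. Replace the factors one at a time in each of the $2(2K)^p$ products. By H\"older's inequality, \eqref{eq:block} and Gaussian moment bounds, this costs at most $(Cp)^{p/2}K^pb^{-1/2}$, and \eqref{eq:rate} follows. Letting $b\to\infty$ and $\beta_n\to\beta$ in \eqref{eq:rate} shows that $(Z^\beta_{p,K}(t))_K$ is Cauchy in $L^q$, and then gives the last assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

For $T\ge2$, an \emph{atom of type $T$} is a smooth odd function $g$ such that $\|g'\|_{L^1}\le1$ and the Fourier transform of $g'$ is supported in $[-T,T]$. By Fourier inversion, an atom satisfies
\begin{equation}\label{eq:atom}
g'(x)=\int_0^T\varphi(s)\cos(sx)\,ds,\quad|\varphi|\le1;\qquad
g(x)=\sum_{p\text{ odd}}c_px^p,\quad|c_p|\le\frac{T^p}{p!}.
\end{equation}
Constants never depend on the atom or on $T$. The first four subsections prove the following estimate.

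\begin{proposition}\label{pro:key}
If $g$ is an atom of type $T$, then $\|z_g(t)\|_q\le C(\log T)^4$ for all $1\le b<n$ and $t\le t_0$.
\end{proposition}

\subsection{Reduction of the dimension}

\begin{lemma}\label{lem:reduce}
For every $T\ge2$ and $1\le b<n$ there are $1\le b'<n'$ with
\begin{equation}\label{eq:small}
n'/b'\le CT^2,\qquad \log n'\le CT^6,
\end{equation}
such that the matrix $A'(t)$ of size $n'$ and bandwidth $b'$ satisfies
\[
\|\Tr g(A_n(t))-\Tr g(A'(t))\|_q\le Ce^{-T^2}
\]
for all atoms $g$ of type $T$ and all $t\le t_0$.
\end{lemma}

\begin{proof}
Let $p_0=\lceil C_1T^2\rceil$ with $C_1$ large. By \eqref{eq:atom} and Lemma \ref{lem:poly}, the terms of $g$ of degree $p>p_0$ contribute at most $e^{-T^2}$ in $L^q$, for any size and bandwidth. If $n>p_0b+2$, replace $n$ by the one of $p_0b+1$, $p_0b+2$ that has the same parity. By (O2), the terms of degree $p\le p_0$ do not change. So we may assume $n/b\le CT^2$.

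If $b\le\lceil e^{T^6}\rceil$, we are done. Otherwise put $b'=\lceil e^{T^6}\rceil$ and $n'=\lceil nb'/b\rceil$, so that $|b'/n'-b/n|\le1/b'$. Apply \eqref{eq:rate} to both matrices, with $\beta=b/n$ and $K=\lceil e^{T^3}\rceil$. Since $\sum_{p\le p_0}|c_p|(Cp)^{p/2}\le e^{CT^2}$, the terms of degree $p\le p_0$ differ by at most
\[
e^{CT^2}\big(e^{-T^3/q}+e^{CT^5-T^6/2}\big)\le C'e^{-T^2}.\qedhere
\]
\end{proof}

\subsection{Deterministic estimates in the Fourier basis}

All constants in this subsection and the next are absolute. Let $N=2n$ and $\omega=e^{2\pi i/N}$. The vectors $e_k(x)=N^{-1/2}\omega^{kx}$, $k\in\Z_N$, form an orthonormal basis of $\ell^2(\Z_N)$. We write $|k-l|$ for the cyclic distance, and $\rho(k)$ for the distance from $k$ to $\{0,n\}$. A function $d$ on $\Z_N$ also denotes the operator $e_k\mapsto d_ke_k$. We call $d$ a \emph{symbol} if $d_{-k}=\bar d_k$.

Let $\Pi$ be the projection on the coordinates $x=0,\dots,n-1$, and let $(Pv)(x)=v(n-1-x)$. Then $P$ commutes with $\Pi$, and $Pe_k=\omega^{k(n-1)}e_{-k}$. Hence $Pd=\bar dP$ for a symbol $d$, and
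\[
A[d]:=P\,\Pi d\,\Pi
\]
is Hermitian. For the symbol
\begin{equation}\label{eq:symbol}
d_k(t)=b^{-1/2}\sum_{j\in J}a_j(t)\,\omega^{-jk}
\end{equation}
we have $A[d(t)]=A_n(t)\oplus0$. The matrix of $\Pi$ in the basis $(e_k)$ depends only on $k-l$, and for $k\ne l$,
\begin{equation}\label{eq:Pi}
\Pi_{kl}=\frac{(1-(-1)^{k+l})\,\omega^k}{N(\omega^k-\omega^l)},\qquad 4|k-l|\le N|\omega^k-\omega^l|\le2\pi|k-l| .
\end{equation}

Estimates of the following kind are well known for time-frequency limiting operators; see \cite{Zhu,KRD}. We prove the form that we need by the usual multipole expansion.

\begin{lemma}\label{lem:rank}
Let $I\subsetneq\Z_N$ be an arc with at most $M$ points, $M\ge2$, and let $r\ge0$ be an integer. Then $\one_I\Pi\one_{I^c}=X+Y$, where $\rank X\le Cr\log M$ and $\|Y\|_\tr\le C2^{-r}\log M$. In particular $\|[\one_I,\Pi]\|_\tr\le C\log N$.
\end{lemma}

\begin{proof}
By \eqref{eq:Pi} it suffices to treat the matrix $N^{-1}(\omega^l-\omega^k)^{-1}$, $k\in I$, $l\notin I$. In each half of $I$, group the points according to the integer part of $\log_{5/4}\operatorname{dist}(k,I^c)$. There are at most $C\log M$ groups. In a given group, let $k_0$ be the point nearest to $I^c$, at distance $\delta\ge1$. Then $|k-k_0|\le\delta/4$ on the group, so $|\omega^k-\omega^{k_0}|\le\frac12|\omega^l-\omega^{k_0}|$ for $l\notin I$. In the expansion
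\[
\frac1{N(\omega^l-\omega^k)}=\sum_{j\ge0}\frac{(\omega^k-\omega^{k_0})^j}{N(\omega^l-\omega^{k_0})^{j+1}},
\]
the $j$th term has rank at most one. Its trace norm is therefore its Hilbert--Schmidt norm, which is at most $C2^{-j}(\delta\sum_{y\ge\delta}y^{-2})^{1/2}\le C2^{-j}$. Put the terms with $j<r$ into $X$ and the others into $Y$.
\end{proof}

For any $d:\Z_N\to\CC$ and $s\in\R$, define on $\ell^2(\Z_N)\otimes\CC^2$
\[
D=\begin{pmatrix}0&\bar d\\ d&0\end{pmatrix},\qquad U_d(s)=\Pi\,e^{is\Pi D\Pi}.
\]
These are contractions, with $U_d(s)U_d(s')=U_d(s+s')$ and $U_d(s)^*=U_d(-s)$. Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
U_d(s)-U_{d'}(s)=i\int_0^sU_d(s-u)(D-D')U_{d'}(u)\,du .
\end{equation}
For an arc $I$, the projection $\one_I$ commutes with $D$. Duhamel's formula and Lemma \ref{lem:rank} therefore give
\begin{equation}\label{eq:comm}
\|[\one_I,U_d(s)]\|_\tr\le(1+2|s||d|_\infty)\|[\one_I,\Pi]\|_\tr\le C(1+|s||d|_\infty)\log N .
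\end{equation}
Let $Q_k$ be the projection on $e_k\otimes\CC^2$. Put $Q_{k,L}=\sum_{|l-k|\le L}Q_l$ and $Q_{k,L}^\perp=1-Q_{k,L}$.

\begin{lemma}\label{lem:det}
Let $g$ be an atom of type $T$, and put $F(d)=\Tr g(A[d])$ for symbols $d$. Let $r\ge1$ be an integer.
\begin{enumerate}[(a)]
\item $|F(d)|\le C(r+2^{-r}T|d|_\infty)\log N$.
\item For each integer $2\le M\le n/8$ there is a symbol $\chi$, depending only on $n$ and $M$, such that $|\chi_k|=1$, $|\chi_{k+1}-\chi_k|\le C/M$, $\chi_k=1$ when $\rho(k)\le M$, and
\[
|F(d)+F(\chi d)|\le C(r+2^{-r}T|d|_\infty)\log M .
\]
\item The derivative of $F$ at $d$ in the direction of a symbol $v$ is $\sum_kG_kv_k$, where
\[
|G_{-k}|=|G_k|\le\int_0^T\|Q_{-k}U_d(s)Q_k\|\,ds,\qquad |G|_1\le CT^2(1+|d|_\infty)\log N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(b) For $0<k<n$, put $\mu_k=i$ if $\rho(k)\le M$ and $\mu_k=1$ if $\rho(k)\ge2M$. In between, put
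\[
\mu_k=\frac{1+iy_k}{1-iy_k},\qquad y_k=\frac{\tan(\pi(2M-\rho(k))/N)}{\tan(\pi M/N)} .
\]
Extend $\mu$ to a symbol with $\mu_0=\mu_n=1$. Set $\chi_k=-\mu_k^2$ for $k\ne0,n$, and $\chi_0=\chi_n=1$. Then $\chi$ has the first three properties.

The support of $\mu-1$ splits into a bounded number of arcs $I$ with at most $M$ points, on each of which $\mu_k$ is constant or a M\"obius function of $\omega^k$. The divided difference of a M\"obius function at two points is a product of functions of one point each. By \eqref{eq:Pi}, $\one_I[\mu,\Pi]\one_I$ therefore has rank at most two. Also
\[
[(\mu-1)\one_I,\Pi]=(\mu-1)\one_I\Pi\one_{I^c}-\one_{I^c}\Pi\one_I(\mu-1)+\one_I[\mu,\Pi]\one_I .
\]
By Lemma \ref{lem:rank}, $[\mu,\Pi]$ is the sum of a matrix of rank at most $Cr\log M$ and a matrix of trace norm at most $C2^{-r}\log M$. Now $\mu$ is unitary, and
\[
\mu^*A[d]\mu-A[\mu^2d]=P\big([\mu,\Pi]\,d\,\Pi\mu-\Pi\mu d\,[\mu,\Pi]\big).
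\]
Moreover, $A[\mu^2d]$ and $-A[\chi d]$ differ by a matrix of rank at most two. Since $g$ is odd and $\|g'\|_{L^\infty}\le T$, Result \ref{res:pert} gives (b).

(a) Repeat the argument with $\mu_k=i$ for all $0<k<n$. Then $\chi\equiv1$, and the arcs have at most $N$ points.

(c) Write $A=A[d]$. The derivative is $\Tr(g'(A)P\Pi v\Pi)$, so we may take $G_k=\langle e_k,\Pi g'(A)Pe_k\rangle$. As $\Pi g'(A)$ is Hermitian,
$|G_k|=|G_{-k}|=|\langle e_{-k},\Pi g'(A)e_k\rangle|$.
Since $A^2=\Pi\bar d\,\Pi d\,\Pi$, the upper left block of $U_d(s)$ is $\Pi\cos(sA)$. The first bound now follows from \eqref{eq:atom}. For $I=\{1,\dots,n-1\}$ we have $\sum_{k\in I}|G_k|\le\|[\one_I,\Pi g'(A)]\|_\tr$, and $|G_0|,|G_n|\le T$. So the second bound follows from \eqref{eq:atom} and \eqref{eq:comm}.
\end{proof}

\subsection{Spreading of wave packets}

To remove the factor $\log N$ from Lemma \ref{lem:det}(a), we show that $G_k$ is small when $k$ is far from $-k$. The entries \eqref{eq:Pi} decay only like $|k-l|^{-1}$, and here we use the randomness. Put
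\[
\eta_d(L,s)=\max_k\|Q_{k,L}^\perp U_d(s)Q_k\| .
\]

\begin{lemma}\label{lem:spread}
Let $\zeta_k$, $k\in\Z_N$, be independent standard complex Gaussian variables. Let $d=\kappa*\zeta$, where $\kappa$ is deterministic. Suppose that $\max(2,\log N)\le q_*\le\Gamma$ and $|\kappa|_1\le\Gamma$. Then there is $1\le L\le\exp(C\log^3\Gamma)$ such that
\[
\|\eta_d(L,s)\|_{q_*}\le1/\Gamma\qquad\text{for all }|s|\le\Gamma .
\]
\end{lemma}

\begin{proof}
We drop the subscript $d$ and put $\varepsilon(L,\tau)=\sup_{|s|\le\tau}\|\eta(L,s)\|_{q_*}$. Taking a maximum over $N$ variables increases an $L^{q_*}$ bound by a factor of at most $N^{1/q_*}\le e$. In particular $\big\||d|_\infty\big\|_{q_*}\le C\Gamma^2$.

\smallskip
\noindent\textbf{Step 1. Short times.} Fix $k$, and let $\phi_l=(1+|l-k|)^{1/4}$. Write $x=1+|l-k|$ and $y=1+|l'-k|$. By \eqref{eq:Pi}, the $(l,l')$ entry of $\phi\Pi\phi^{-1}-\Pi$ has modulus at most $y^{-1/4}\max(x,y)^{-3/4}$. Schur's test with the function $x^{-1/2}$ gives $\|\phi\Pi\phi^{-1}\|\le C$. Since $\phi$ commutes with $D$, it follows that $\|\phi U(s)\phi^{-1}\|\le Ce^{C|s||d|_\infty}$. Hence $\eta(L,s)\le CL^{-1/4}e^{C|s||d|_\infty}$. For $|s|\le\Gamma^{-2}$ we have $\E e^{Cq_*|s||d|_\infty}\le N\,\E e^{C|\zeta_0|}$, and so
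\begin{equation}\label{eq:base}
\varepsilon(L,\Gamma^{-2})\le CL^{-1/4}.
\end{equation}

In the next two steps, let $1\le\ell\le L/4$ and $|s|\le\tau\le\Gamma$, and put
\[
\Theta_k=\|Q_{k,L}^\perp U(s)Q_{k,\ell}\|_\HS .
\]

\noindent\textbf{Step 2. The mean of $\Theta_k$.} We may assume $L<N/2$, since otherwise $\Theta_k=0$. The law of $d$ and the matrix of $\Pi$ are invariant under translations. Therefore
\[
\varpi=\sum_{l':\,|l'-l|\ge L/2}\E\|Q_{l'}U(s)Q_l\|_\HS^2
\]
does not depend on $l$, and $\E\Theta_k^2\le3\ell\varpi$. For an arc $I$ with $\lceil L/2\rceil$ points, \eqref{eq:comm} gives
\[
\tfrac12L\varpi\le\E\|\one_{I^c}U(s)\one_I\|_\HS^2\le\E\|[\one_I,U(s)]\|_\tr^2\le C\Gamma^8 .
\]
Thus $\E\Theta_k\le C\Gamma^4\sqrt{\ell/L}$.

\smallskip
\noindent\textbf{Step 3. The fluctuations of $\Theta_k$.} By \eqref{eq:duhamel}, $\Theta_k$ is a Lipschitz function of $d$. By \eqref{eq:duhamel} and Hilbert--Schmidt duality, its derivative in a direction $v$ has modulus at most
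\[
\sqrt2\,\Big|\int_0^s\sup_{\|X\|_\HS\le1}\sum_l|v_l|\,\|Y_l\|_\HS\,du\Big|,\qquad
Y_l=Q_lU(u)Q_{k,\ell}\,X\,Q_{k,L}^\perp U(s-u)Q_l .
\]
If $|l-k|\le L/2$, then $Q_{k,L}^\perp\le Q_{l,\ell}^\perp$, so
\[
\|Y_l\|_\HS\le\eta(\ell,s-u)\,\|Q_lU(u)Q_{k,\ell}X\|_\HS .
\]
If $|l-k|>L/2$, then $Q_{k,\ell}\le Q_{l,\ell}^\perp$, so
\[
\|Y_l\|_\HS\le\eta(\ell,-u)\,\|XQ_{k,L}^\perp U(s-u)Q_l\|_\HS .
\]
In each case the squares of the last factors sum over $l$ to at most $1$. Hence the integrand is at most $|v|_2(\eta(\ell,s-u)+\eta(\ell,-u))$. Convolution with $\kappa$ has norm at most $\Gamma$ on $\ell^2$. Result \ref{res:MP} and Minkowski's inequality now give
\[
\|\Theta_k-\E\Theta_k\|_{q_*}\le C\Gamma^3\varepsilon(\ell,\tau).
\]

\noindent\textbf{Step 4. Doubling the time.} Writing $U(2s)=U(s)(Q_{k,\ell}+Q_{k,\ell}^\perp)U(s)$, we get $\eta(L,2s)\le\max_k\Theta_k+\eta(\ell,s)$. By Steps 2 and 3, there is an absolute constant $C_2$ with
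\[
\varepsilon(L,2\tau)\le\Gamma^{C_2}\big(\varepsilon(\ell,\tau)+\sqrt{\ell/L}\big).
\]
Let $\lambda\ge4$ and $j_*=\lceil3\log_2\Gamma\rceil$. Starting from \eqref{eq:base}, induction gives
\[
\varepsilon(\lambda^{j+2},2^j\Gamma^{-2})\le C(2\Gamma^{C_2})^j\lambda^{-1/2},\qquad0\le j\le j_* .
\]
Take $\lambda=\exp(C_3\log^2\Gamma)$ with $C_3$ large, and $L=\lambda^{j_*+2}$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:key}}

By Lemma \ref{lem:reduce}, we may assume $N/b\le CT^2$ and $\log N\le CT^6$. A centred Gaussian vector $d\in\CC^N$ with $\max_k\E|d_k|^2\le v^2$ then satisfies $\big\||d|_\infty\big\|_{2q}\le CvT^3$. So, for centred Gaussian symbols $d,d'$ with bounded variances, Lemma \ref{lem:det}(c) and H\"older's inequality give
\begin{equation}\label{eq:lip}
\|F(d)-F(d')\|_q\le CT^{11}\,\big\||d-d'|_\infty\big\|_{2q}.
\end{equation}

\noindent\textbf{Step 1. A symbol with finite range of dependence.} We may assume $t>0$. Complete $(a_j(t)/\sqrt t)_{j\in J}$ to a standard Gaussian vector indexed by $\Z_N$, and let $\xi$ be its unitary Fourier transform. Then $\xi$ is a standard Gaussian vector in the real Euclidean space of symbols. In particular, $\xi_1,\dots,\xi_{n-1}$ are independent standard complex Gaussian variables. The symbol \eqref{eq:symbol} equals $\kappa^0*\xi$, where
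\[
\kappa^0_r=\sqrt{\frac t{bN}}\sum_{j\in J}\omega^{-jr},\qquad|\kappa^0|_2^2\le3t,\qquad|\kappa^0_r|\le\frac{\sqrt{tN/b}}{|r|}\le\frac{CT}{|r|}.
\]
The function $\kappa^0$ is real and even. Let $R=T^{30}$, $\kappa_r=\kappa^0_r\one_{\{|r|\le R\}}$ and $d=\kappa*\xi$. Then $|\kappa|_1\le CT^{15}$, and $\E|d_k-d_k(t)|^2\le CT^2/R$. By \eqref{eq:lip}, $\|z_g(t)-F(d)\|_q\le C$. It remains to bound $F(d)$.

\smallskip
\noindent\textbf{Step 2. The gradient away from $0$ and $n$.} Choose $\zeta$ as in Lemma \ref{lem:spread}, with $\zeta_k=\xi_k$ for $0<k<n$, and put $\tilde d=\kappa*\zeta$. Apply that lemma with $q_*=\max(2q,\log N)$ and $\Gamma=C_4T^{100}$, where $C_4$ is large. It gives a number $L$ with $\log L\le C(\log T)^3$.

Suppose $0<k<n$ and $\rho(k)>L+R$. Then $d_l=\tilde d_l$ for $|l-k|\le L$, and the distance from $k$ to $-k$ is $2\rho(k)>L$. By \eqref{eq:duhamel}, for $0\le s\le T$,
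\[
\|Q_{-k}U_d(s)Q_k\|\le\eta_{\tilde d}(L,s)+|d-\tilde d|_\infty\int_0^s\eta_{\tilde d}(L,u)\,du .
\]
Lemma \ref{lem:det}(c) now yields
\[
\Big\|\max_{\rho(k)>L+R}|G_k|\Big\|_q\le CT^5/\Gamma,\qquad\big\||G|_1\big\|_q\le CT^{11}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:grad}
\Big\|\Big(\sum_{\rho(k)>L+R}|G_k|^2\Big)^{1/2}\Big\|_q\le CT^8\,\Gamma^{-1/2}.
\end{equation}

\noindent\textbf{Step 3. Reversing the sign.} Let $M=\lceil L+2R+\Gamma\rceil$ and $r=\lceil4\log_2T\rceil$. Then $\log M\le C(\log T)^3$ and $2^{-r}T\big\||d|_\infty\big\|_q\le C$. If $n<8M$, Lemma \ref{lem:det}(a) finishes the proof. Otherwise Lemma \ref{lem:det}(b) provides $\chi$ with
\begin{equation}\label{eq:plus}
\|F(d)+F(\chi d)\|_q\le C(\log T)^4 .
\end{equation}
The vectors $\xi$ and $\chi\xi$ have the same coordinates on $\{\rho\le M\}$, and the same conditional law given these coordinates. If $v$ is supported in $\{\rho>M\}$, then $\kappa*v$ is supported in $\{\rho>L+R\}$, and $|\kappa*v|_2\le CT^{15}|v|_2$. Apply Result \ref{res:MP} conditionally, and use \eqref{eq:grad}. This gives
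\[
\|F(\kappa*\xi)-F(\kappa*(\chi\xi))\|_q\le CT^{23}\,\Gamma^{-1/2}\le C .
\]
Finally, $|\kappa*(\chi\xi)-\chi d|_\infty\le C|\kappa|_1R\,|\xi|_\infty/M$, because $\chi$ varies slowly. So \eqref{eq:lip} gives
\[
\|F(\kappa*(\chi\xi))-F(\chi d)\|_q\le CT^{59}/M\le C .
\]
Hence $\|F(d)-F(\chi d)\|_q\le C$. Together with \eqref{eq:plus}, this proves the proposition.\qed

\subsection{Proof of Proposition \ref{pro:fdd}}\label{sub:fdd}

We first show that $z_g(t)$ converges in $L^q$, under the coupling of Section \ref{sec:int}, for every $g\in\mathcal O$. The limit is our definition of $Z_g(t)$.

\smallskip
\noindent\textbf{Step 1. Functions in $\mathcal B_\sigma$.} Fix a real even Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ on $[-2/3,2/3]$. Let $g_T$ be the convolution of $g$ with $T\psi(T\cdot)$. For $g\in\mathcal B_\sigma$ we have $\|g'-g_T'\|_{L^1}\le CT^{-\sigma}\|g\|_{(\sigma)}$. Thus $g_T\to g$ uniformly, and
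\begin{equation}\label{eq:LP}
g_{2T}-g_T\ \text{ is }\ CT^{-\sigma}\|g\|_{(\sigma)}\ \text{ times an atom of type }2T .
\end{equation}
Summing Proposition \ref{pro:key} over $T,2T,4T,\dots$, we obtain
\begin{equation}\label{eq:approx}
\|z_g(t)-z_{g_T}(t)\|_q\le CT^{-\sigma/2}\|g\|_{(\sigma)}\qquad(T\ge2).
\end{equation}
Also, $g_T$ is $C\|g\|_{(\sigma)}$ times an atom of type $T$. Taking $T=2$ proves \eqref{eq:uniform}.

For an atom, the series $\sum_pc_p\Tr A_n(t)^p$ converges in $L^q$ uniformly in $n$, by Lemma \ref{lem:poly}. Hence it tends to $\sum_pc_pZ_{x^p}(t)$. By \eqref{eq:approx}, $z_g(t)$ converges in $L^q$ to $Z_g(t)=\lim_{T\to\infty}Z_{g_T}(t)$.

\smallskip
\noindent\textbf{Step 2. Smooth functions of polynomial growth.} Let $h$ be as in the definition of $\mathcal O$. An even dyadic partition of unity gives $h=\sum_{i\ge0}h_i$. Here each $h_i$ is odd, smooth and compactly supported, $\|h_i^{(r)}\|_{L^1}\le C_r2^{i(m+1)}$, and $h_i$ vanishes on $|x|<2^{i-1}$ for $i\ge1$. We claim that
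\begin{equation}\label{eq:far}
\|z_{h_i}(t)\|_q\le C2^{-i}\qquad(1\le b<n).
\end{equation}
For $i=0$ this is \eqref{eq:uniform}. For $i\ge1$, let $T=2^{1+i/4}$, and take $A'$ from Lemma \ref{lem:reduce}. All moments of $\psi$ of positive order vanish, so for large $r$,
\[
\|h_i-(h_i)_T\|_{(1)}\le C_rT^{-r}2^{i(m+1)}\le C2^{-i}.
\]
Apply \eqref{eq:uniform} to this difference, for both matrices, and apply Lemma \ref{lem:reduce} to $(h_i)_T$. We get $\|z_{h_i}(t)-\Tr h_i(A'(t))\|_q\le C2^{-i}$. The variable $\Tr h_i(A'(t))$ is bounded by $Cn'2^{i(m+1)}$, and it vanishes unless $\|A'(t)\|\ge2^{i-1}$. The norm of $A'(t)$ is at most the maximum of its symbol, so this event has probability at most $Cn'e^{-c4^i}$. Since $\log n'\le C2^{3i/2}$, the claim follows.

By Step 1 and \eqref{eq:far}, $z_h(t)\to\sum_iZ_{h_i}(t)$ in $L^q$. This completes the construction of $Z_g$. It shows that $Z_g(t)$ depends only on $g$ and $\beta$, and is an $L^q$ limit of polynomials in finitely many variables $B^\pm(I,t)$. For $\beta=0$, formula \eqref{eq:Z0} is preserved at each stage, since the approximating test functions converge pointwise.

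Now let $g$ be a polynomial of degree $p\ge3$, and let $t>0$. Then $Z_g(t)$ lies in the sum of the Wiener chaoses of order at most $p$. Its component of order $p$ is a nonzero multiple of the sum of the two Wiener--It\^o integrals of $\one_{\Omega_{p,\beta}}$. This sum is not zero, because the kernel is nonnegative and equals $1$ near the origin. Such a variable satisfies $\mathbb P(|Z_g(t)|>x)\ge\exp(-Cx^{2/p})$ for large $x$, with $C$ depending on the variable \cite[Theorem 6.12]{Ja}. So it is not Gaussian.

\smallskip
\noindent\textbf{Step 3. Even polynomials.} Consider a joint cumulant of $r\ge1$ variables $w_{x^p}(t)$ and $r'\ge0$ block sums, with arbitrary even degrees and arbitrary times, where $r+r'\ge2$. By \eqref{eq:even} and Wick's formula, it is a sum over the pairings of all indices that connect the $r+r'$ variables. Each pair carries one index in $J$, and each trace imposes a linear equation $S_p(j)=0$. If these $r$ equations have rank $\varrho$, the pairing contributes $O(b^{r/2-\varrho})$.

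Choose pairs that form a spanning tree on the $r+r'$ variables. Root it at a block sum if there is one, and anywhere otherwise. The index that joins a trace to its parent has coefficient $\pm1$ in the equation of that trace, and occurs in no other equation except possibly that of the parent. So the equations of the traces other than the root are linearly independent. Thus $\varrho\ge r-1$, and $\varrho=r$ if $r'\ge1$. The cumulant therefore tends to zero unless $r=2$ and $r'=0$.

In that case only the pairings with $\varrho=1$ survive. These are the pairings for which the two linear forms agree up to sign, that is, the admissible ones. Their contributions are Riemann sums for \eqref{eq:cov}. By \eqref{eq:block}, the even polynomial statistics and the variables $B^\pm(I,t)$ converge jointly to two independent Gaussian families. By Steps 1 and 2, the proposition holds when $f$ is a polynomial.

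\smallskip
\noindent\textbf{Step 4. Functions in $\mathcal E$.} The derivative of $\Tr f(A_n)$ in $a_j$ is $b^{-1/2}$ times the sum of the entries of $f'(A_n)$ along an antidiagonal. For any $n\times n$ matrix $X$, the squares of the antidiagonal sums add up to at most $n\|X\|_\HS^2$. So Result \ref{res:MP} gives
\begin{equation}\label{eq:poinc}
\E\,w_f(t)^2\le Cn^{-1}\E\Tr f'(A_n(t))^2 .
\end{equation}
The ordered singular values of $A_n(t)$ are bounded by the ordered numbers $|d_k(t)|$, and $\E|d_k(t)|^2\le3t_0$. With $c_0=1/(24t_0)$, this gives
\begin{equation}\label{eq:subg}
n^{-1}\E\Tr e^{2c_0A_n(t)^2}\le C .
\end{equation}
The polynomials multiplied by $e^{-c_0x^2}$ are dense in $C_0(\R)$. Hence there are even polynomials $f_r$ with $f_r(0)=f(0)$ and $\sup_x|f'(x)-f_r'(x)|e^{-c_0x^2}\to0$. By \eqref{eq:poinc} and \eqref{eq:subg}, $w_{f_r}(t)\to w_f(t)$ in $L^2$, uniformly in $n$ and $t\le t_0$. So the joint convergence, the Gaussian law and the independence extend to $f$. Formula \eqref{eq:W0} extends too, since $0<\theta_k\le1$ and $f_r(\sqrt{2tx})\to f(\sqrt{2tx})$ in $L^2(e^{-x}dx)$.\qed

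\subsection{Proof of Proposition \ref{pro:tight}}

We may assume $0<t-s\le1$.

\smallskip
\noindent\textbf{Case I. Odd functions.} Under \eqref{eq:small}, inequality \eqref{eq:lip} bounds the increment of the statistic of an atom by $CT^{14}(t-s)^{1/2}$. For $g\in\mathcal B_\sigma$, Lemma \ref{lem:reduce} and \eqref{eq:approx} therefore give
\[
\|z_g(t)-z_g(s)\|_q\le C\|g\|_{(\sigma)}\big(T^{-\sigma/2}+e^{-T^2}+T^{14}(t-s)^{1/2}\big).
\]
With $T=2(t-s)^{-1/30}$, this is at most $C\|g\|_{(\sigma)}(t-s)^{\sigma/60}$. For $h=\sum_ih_i$, we combine this bound with \eqref{eq:far}:
\[
\|z_h(t)-z_h(s)\|_q\le C\sum_{i\ge0}\min\big(2^{-i},\,2^{i(m+1)}(t-s)^{1/60}\big)\le C(t-s)^{1/(60(m+2))}.
\]

\noindent\textbf{Case II. Even functions.} After increasing $m$, we may assume $\alpha\le1/2$. Write $A=A_n(t)$ and $A'=A_n(s)$. Regard $w_f(t)-w_f(s)$ as a function of independent standard Gaussian vectors $y,y'$, where $a(s)=\sqrt s\,y$ and $a(t)=\sqrt s\,y+\sqrt{t-s}\,y'$. As in \eqref{eq:poinc}, its squared gradient is at most
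\[
\frac sn\|f'(A)-f'(A')\|_\HS^2+\frac{t-s}n\|f'(A)\|_\HS^2 .
\]
Let $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$ be orthonormal eigenpairs of $A$ and $A'$. The weights $p_{ij}=|\langle v_i,v_j'\rangle|^2/n$ sum to one, and
$n^{-1}\|\phi(A)-\phi(A')\|_\HS^2=\sum p_{ij}|\phi(\lambda_i)-\phi(\lambda_j')|^2$ for every $\phi$. The inequalities of Cauchy--Schwarz and Jensen give
\[
\frac1n\|f'(A)-f'(A')\|_\HS^2\le C\Big(\frac1n\|A-A'\|_\HS^2\Big)^\alpha\Big(1+\frac1n\Tr|A|^{4m}+\frac1n\Tr|A'|^{4m}\Big)^{1/2}.
\]
Here $n^{-1}\|A-A'\|_\HS^2\le(t-s)|y'|_2^2/b$. By \eqref{eq:subg} and Jensen's inequality, the last factor and $n^{-1}\|f'(A)\|_\HS^2$ have bounded moments of every order. Result \ref{res:MP} now gives $\|w_f(t)-w_f(s)\|_q\le C(t-s)^{\alpha/2}$. This proves Proposition \ref{pro:tight}, and with it Theorem \ref{thm:main}.\qed

\begin{remark}\label{rem:sharp}
The class $\mathcal O$ allows cusps of any positive order, but the theorem does not extend to jumps. Let $\beta=0$, $t>0$ and $g(x)=\sgn(x)\one_{\{1<|x|<2\}}$. This function has bounded variation and lies in $W^{s,1}(\R)$ for all $s<1$. The statistic $z_g(t)$ is an integer, whereas the right side of \eqref{eq:Z0} equals $1/2$ with positive probability. So convergence to \eqref{eq:Z0} fails even at a single time. We do not decide the case of $W^{1,1}(\R)$.
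\end{remark}

\begin{remark}
For $f(x)=x^2$, formula \eqref{eq:W0} gives $4s^2$. This can be checked directly from $\Tr A_n^2=b^{-1}\sum_{j\in J}(n-|j|)a_j^2$. The covariance formula in the arXiv version of \cite{KM} has different constants, and gives $16s^2$ in this case.
\end{remark}

\section{Proof of Theorem \ref{thm:univ}}\label{sec:univ}

We compare $A_n$ with $A_n(1)$ by Lindeberg's method. The necessary bounds on derivatives come from a deterministic estimate. For $x\in\R^J$, let $A(x)$ be the matrix \eqref{eq:model} with entries $x_j$, and put $\lambda(x)=\log(2b+|x|_1)$.

\begin{lemma}\label{lem:pathwise}
For $g\in\mathcal B_\sigma$, $T\ge2$ and $x\in\R^J$,
\[
|\Tr g_T(A(x))|+T^{\sigma/2}\,|\Tr(g-g_T)(A(x))|\le C\|g\|_{(\sigma)}\lambda(x)^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:LP}, it suffices to prove $|\Tr g(A(x))|\le C(\lambda(x)+\log T)^2$ for atoms $g$ of type $T$. Put $S=2b+|x|_1$. By (O1), $|\Tr A(x)^p|\le S^p$ for odd $p$. So the terms of $g$ of degree above $p_0=\lceil e^2TS\rceil$ contribute at most $1$, whatever $n$ is. By (O2), we may therefore assume $n\le p_0b+2$, and then $\log N\le C\log(TS)$. The symbol of $A(x)$ is bounded by $S$. Now apply Lemma \ref{lem:det}(a) with $r=\lceil\log_2(TS)\rceil$.
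\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
(i) We may assume that $\nu\le1$ and that $b$ is large. Let $T=b^{\nu/24}$ and $\Phi(x)=\Tr g_T(A(x))$. Since $\|\partial_jA(x)\|\le b^{-1/2}$, the function $x_j\mapsto\Phi(x)$ is entire of exponential type at most $T/\sqrt b$. By Lemma \ref{lem:pathwise}, it grows at most like $\log^2|x_j|$ on the real line. By the Paley--Wiener--Schwartz theorem, its Fourier transform is supported in $[-T/\sqrt b,T/\sqrt b]$. It is therefore unchanged by convolution with $\tau\psi(\tau\cdot)$, where $\tau=2T/\sqrt b$. Differentiating the convolution and using Lemma \ref{lem:pathwise} again, we get
\[
|\partial_j^r\Phi(x)|\le C(T/\sqrt b)^r\,\|g\|_{(\sigma)}\lambda(x)^2,\qquad r=1,2,3 .
\]

Fix $u\in\R$, and expand $e^{iu\Phi(x)}$ to second order in $x_j$ around $x_j=0$. With $y=T|x_j|/\sqrt b$, the remainder is at most
\[
C_u(1+\|g\|_{(\sigma)})^3\lambda(x)^6\min(y^2,y^3)\le C_u(1+\|g\|_{(\sigma)})^3\lambda(x)^6\,y^{2+\nu/2}.
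\]
Now replace the $x_j$ by independent standard Gaussian variables, one at a time. The expectations of the Taylor polynomials agree at each step. Every intermediate vector has $\E e^{\lambda(x)}\le5b$, so $\|\lambda(x)\|_r\le C_r\log b$ for all $r$. By H\"older's inequality, the total change in $\E e^{iu\Phi}$ is at most
\[
C_u(1+\|g\|_{(\sigma)})^3\,T^3b^{-\nu/4}(\log b)^6 ,
\]
where $C_u$ now also depends on $\nu$ and the moment bound. We control $g-g_T$ by Lemma \ref{lem:pathwise}, and obtain
\begin{equation}\label{eq:compare}
\big|\E e^{iu\Tr g(A_n)}-\E e^{iu\Tr g(A_n(1))}\big|\le C_u(1+\|g\|_{(\sigma)})^3\,b^{-c},
\end{equation}
with $c=c(\sigma,\nu)>0$. Theorem \ref{thm:main} now gives (i).

(ii) The norm $\|A_n\|$ is at most the supremum of the trigonometric polynomial $|b^{-1/2}\sum_{j\in J}x_je^{ij\vartheta}|$. By Bernstein's inequality, this supremum is at most twice the maximum over $8b$ equally spaced points. By Rosenthal's inequality, the value at each point has bounded moments of every order. Hence $\mathbb P(\|A_n\|>b^\delta)\to0$ for every $\delta>0$, and the same holds for $A_n(1)$.

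Write $g=g^\circ+h$. Multiply $h$ by a smooth even cutoff at scale $b^\delta$ which equals $1$ on $[-b^\delta,b^\delta]$. With probability tending to one, this changes neither trace. The new test function has norm $O(b^{\delta(m+1)})$ in $\mathcal B_\sigma$. If $3\delta(m+1)<c$, then \eqref{eq:compare} and Theorem \ref{thm:main} give (ii).
\end{proof}

\end{document}
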